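\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\numberwithin{equation}{section}

\title{Exact Representation of $C^r$ Finite Element Functions by Two-Hidden-Layer Multilayer Perceptrons with $C^r$ Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the $C^r$-conforming finite element functions of Hu, Lin, and Wu are represented exactly by multilayer perceptrons (MLPs) with two hidden layers whose activations are themselves of class $C^r$. The first hidden layer uses $\mathrm{ReLU}^{r+1}+\dots+\mathrm{ReLU}^q$, with $q$ independent of the mesh, and the second uses $\mathrm{ReLU}^{r+1}$. The result holds on arbitrary conforming simplicial meshes, for every $r\geqslant2$ in every dimension and for $r=1$ in dimensions up to three. It includes the Argyris, Bramble--Zl\'amal, and \v Zen\'i\v sek elements. For $r=1$ in higher dimensions, two hidden layers suffice if the elements are $C^6$ on faces of codimension three or if ReLU is admitted in the first layer, and three hidden layers with $C^1$ activations always suffice. The hidden parameters do not depend on the represented function. On shape-regular meshes, the number of nonzero parameters is at most proportional to the number of degrees of freedom. Depth two is optimal, and it is smaller than the depth that Lagrange elements require with continuous rectified powers in dimensions three and higher.
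\end{abstract}

\section{Introduction}

A conforming discretization of an elliptic equation of order $2(r+1)$ needs trial functions in $H^{r+1}$. A neural network has this regularity for all values of its parameters when its activations are piecewise polynomials of class $C^r$, which is why rectified powers are used in the finite neuron method \cite{xu}. Simplicial finite elements of the same regularity were constructed by Argyris, Fried, and Scharpf \cite{argyris} and by Bramble and Zl\'amal \cite{bz} in the plane, by \v Zen\'i\v sek \cite{zenisek} on tetrahedra, and by Hu, Lin, and Wu \cite{hlw} for every $r$ and every dimension $d$. To compare the two kinds of trial functions, one has to know whether the finite element spaces lie inside the conforming network classes, and at what depth and size.

For elements that are at most continuous, these questions are well understood. Continuous piecewise linear functions are ReLU networks \cite{arora,hlxz}, and Brunck et al.\ \cite{brunck} and Zimmermann \cite{zimmermann} recently showed that two hidden layers suffice in every dimension. He and Xu \cite{hexu} and Opschoor and Schwab \cite{os} represented Lagrange elements by deep networks combining ReLU and ReLU$^2$. Longo et al.\ \cite{longo} treated de Rham elements with the help of the step activation ReLU$^0$.

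The closest results concern depth two. Hu, Jin, and Xu \cite{hjx} represented all piecewise polynomial finite element functions with two hidden layers and linear storage. Their networks separate the elements by means of ReLU$^0$, so the network class is not contained in $H^1$, however smooth the target may be. Hu and Xu \cite{huxu} then showed that the step activation cannot simply be dropped: with ReLU and its positive powers, continuous piecewise polynomials of degree at least two need exactly three hidden layers when $d\geqslant3$. Their three-layer networks contain ReLU, and hence are not $H^2$-conforming as a class.

One might expect smooth elements and smooth activations to require still more depth. We show that they require less. The contributions are the following.

\begin{enumerate}
\item \emph{Two hidden layers with conforming activations.}
The $C^r$ finite element spaces of \cite{hlw} are realized pointwise by MLPs with activation $\mathrm{ReLU}^{r+1}+\dots+\mathrm{ReLU}^q$ in the first hidden layer and $\mathrm{ReLU}^{r+1}$ in the second (Theorem~\ref{thm:FE}). There is one exception, described below. Otherwise the depth does not depend on the dimension, the degree, the smoothness, or the mesh.

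\item \emph{Linear sparse storage.}
The hidden layers depend only on the space, and the output weights are linear in the degrees of freedom. For fixed dimension, degree, and vertex valence, the number of nonzero parameters is bounded by a constant times the dimension of the space.

\item \emph{General polyhedral splines.}
The representation holds for splines on arbitrary polyhedral partitions whose jumps along flats of codimension $j$ vanish to an explicit order that is linear in $j$ (Theorem~\ref{thm:spline}). For finite elements this order grows exponentially.
\end{enumerate}

The exception consists of the $C^1$ elements in dimension $d\geqslant4$ whose prescribed smoothness on faces of codimension three is four or five. For these we obtain three hidden layers with $C^1$ activations, and two hidden layers if ReLU is admitted in the first. We do not know whether two hidden layers with $C^1$ activations suffice for them. One hidden layer does not suffice in general for any $r$ when $d\geqslant2$.

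The proof has an analytic and an algebraic part. The analytic part is a smooth counterpart of the localization lemma of \cite{hjx}. We construct a sum of ridge functions that is positive exactly on an orthant, and use it to cut off products of ridge sums. Cancellation between different ReLU powers then lets these products carry arbitrary polynomial factors. The algebraic part decomposes a spline into such products. It uses the iterated jumps of Varchenko and Gelfand \cite{vg}, the Orlik--Solomon algebra \cite{ot}, and Castelnuovo--Mumford regularity \cite{eisenbud}. The device of recovering a top-dimensional class by filling its boundary in an auxiliary chain complex is the one used for ReLU networks in \cite{brunck}.

Section~\ref{sec:prelim} fixes the spaces, the network model, and the notion of jump. Section~\ref{sec:local} contains the analytic part and Section~\ref{sec:decomp} the algebraic part. Section~\ref{sec:real} proves the representation theorems, and Section~\ref{sec:conclusion} lists remaining questions. Appendix~\ref{app:star} supplies a mesh extension needed at the boundary.

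\section{Preliminaries}\label{sec:prelim}

Throughout, $d$ is the dimension, $p$ the polynomial degree, $r\geqslant1$ the smoothness, and
\[
k=r+1 .
\]
The notation $A\lesssim_{d,p}B$ means $A\leqslant CB$ with $C$ depending only on the subscripts. A polynomial \emph{vanishes to order $e$} on a set if all its derivatives of order less than $e$ vanish there.

\subsection{Simplicial meshes and finite element spaces}\label{sec:FE}

Let $\cT$ be a conforming simplicial mesh with $N_\cT$ elements of a bounded open polyhedral set $\Omega\subset\R^d$. Let $\nu$ be the largest number of elements sharing a vertex; it is bounded on shape-regular families. Fix integers $\bm r=(r_1,\dots,r_d)$ and $p$ with
\begin{align}\label{eq:HLW}
r_1=r,\qquad r_{j+1}\geqslant2r_j,\qquad p\geqslant2r_d+1 .
\end{align}
The space $\cV_p^{\bm r}(\cT)$ consists of the piecewise polynomials of degree at most $p$ such that, whenever two elements share a face of codimension $j$, the difference of their polynomials vanishes to order $r_j+1$ on that face. The choices $\bm r=(1,2)$, $(r,2r)$, and $(1,2,4)$ give the Argyris, Bramble--Zl\'amal, and \v Zen\'i\v sek spaces.

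We use the degrees of freedom of \cite[Theorem~3.3 and Section~5]{hlw}; see also \cite{ass}. Those attached to a face $\sigma$ of codimension $j$ are moments over $\sigma$ of derivatives of order at most $r_j$, where $r_0=0$. The degrees of freedom attached to a $d$-simplex and its faces are unisolvent for polynomials of degree at most $p$. For $j\geqslant1$, a polynomial annihilated by those attached to $\sigma$ and its faces vanishes to order $r_j+1$ on $\sigma$. Consequently $\cV_p^{\bm r}(\cT)$ has a dual basis, and a basis function attached to $\sigma$ is supported on the elements containing $\sigma$.

\subsection{Neural network model}

For $j\geqslant1$, put
\[
\varrho_j(t)=(t_+)^j,\qquad \phi_j(t)=\sgn(t)\,t^j,\qquad \varrho_*=\varrho_k+\varrho_{k+1}+\dots+\varrho_q ,
\]
where $q\geqslant k$ will be chosen in terms of $d$, $p$, and $r$. We write $\MLP(\alpha,\beta)$ for the class of functions
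\[
\bm x\mapsto\bm W_3\,\beta\bigl(\bm W_2\,\alpha(\bm W_1\bm x+\bm b_1)+\bm b_2\bigr),
\]
and similarly for three hidden layers. Every member of $\MLP(\varrho_*,\varrho_k)$ is $C^r$ with locally Lipschitz derivatives of order $r$.

A \emph{ridge sum} is a linear combination of functions $\varrho_j(a)$ with $a$ affine and $j\geqslant k$. The functions $\phi_j(a)$ with $j\geqslant k$ are ridge sums. So are all polynomials, because $j$-th powers of affine functions span the polynomials of degree at most $j$. By Vandermonde inversion, each $\varrho_j(t)$ with $k\leqslant j\leqslant q$ is a combination of the functions $\varrho_*(2^it)$, as in \cite{hjx,huxu}. Hence, for $q$ large enough, a linear combination of functions $\varrho_k(h)$ with ridge sums $h$ lies in $\MLP(\varrho_*,\varrho_k)$. A function that agrees with such a combination on every bounded set is called a \emph{two-layer function}.

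For affine functions $y$ and $a$, we write $\Delta_y\phi(a)=\phi(a+y)-\phi(a)$ and
\begin{align}\label{eq:E}
E(y,a)=\sgn(y)\,y^r\,\Delta_y\phi_k(a).
\end{align}

\subsection{Jumps of splines}\label{sec:jumps}

A \emph{spline} is a function on $\R^d$ that is a polynomial on each chamber of a finite arrangement of hyperplanes, called its \emph{knots}. Splines that agree almost everywhere are identified. Let $W$ be the space of linear forms on $\R^d$, with a fixed inner product. For a subspace $U\subset W$, let $S(U)$ be the polynomial algebra that it generates, and put $S=S(W)$.

Let $\cA$ be the Orlik--Solomon algebra of all lines in $W$. We need the following facts \cite[Sections~3.1 and~3.4]{ot}. The algebra is generated by anticommuting elements $[l]$, one for each line $\R l\subset W$, and products of linearly dependent generators vanish. It is the direct sum of the spaces $\cA_U$ spanned by the products $[l_1]\cdots[l_n]$ over bases of $U$. It has a graded derivation $\partial$ with $\partial[l]=1$ and $\partial^2=0$. Finally,
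\begin{align}\label{eq:flags}
[l_1]\cdots[l_n]\longmapsto\sum_{\omega\in\mathfrak S_n}\sgn(\omega)\,
\bigl(\langle l_{\omega(1)}\rangle\subset\langle l_{\omega(1)},l_{\omega(2)}\rangle\subset\dots\subset U\bigr)
\end{align}
embeds $\cA_U$ in the vector space with basis the complete flags of $U$, and $\partial$ deletes the last member of each flag, up to sign. In particular, $\partial$ is injective on $\cA_U$ for $U\neq0$.

Let $f$ be a spline and $L$ an affine flat of codimension $n$. Let $U$ be the space of forms constant on $L$, and orient it. Place the origin at a \emph{generic} point of $L$, that is, one lying only on knots that contain $L$. Given a complete flag $U_1\subset\dots\subset U_n=U$, choose a positively oriented basis with $U_j=\langle y_1,\dots,y_j\rangle$. For $\bm\epsilon\in\{\pm1\}^n$, let $f_{\bm\epsilon}\in S$ be the polynomial representing $f$ at points near the origin with $y_j=\epsilon_jt^{n+1-j}$, for small $t>0$. The \emph{jump} of $f$ along $L$ at the chosen point is the combination of flags with coefficients
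\begin{align}\label{eq:jump}
2^{-n}\sum_{\bm\epsilon}\epsilon_1\cdots\epsilon_n\,f_{\bm\epsilon}.
\end{align}

At these points, the sign of a nonzero $l\in U$ is $\pm\epsilon_j$, where $j$ is the least index with $l\in U_j$. Therefore, for $P\in S$ and a basis $l_1,\dots,l_n$ of $U$, the jump of $P\sgn(l_1)\cdots\sgn(l_n)$ is $P[l_1]\cdots[l_n]$ times the orientation of the basis. A polynomial times fewer than $n$ signs has jump zero. Decomposing the chambers into simplicial cones shows that every jump lies in $\cA_U\otimes S$, and that it vanishes unless $L$ is an intersection of knots.

\begin{definition}[Jump orders]
A spline has \emph{jump orders} $\bm e=(e_1,\dots,e_d)$ if, for every $j$, the coefficients of its jumps along flats of codimension $j$ vanish to order $e_j$ on those flats. For $\dim U=n$, let $\cP_U(\bm e)\subset\cA_U\otimes S(U)$ consist of the elements whose coefficient at each flag $U_1\subset\dots\subset U_n$ lies in the ideal $(U_j)^{e_j}$ for all $j\leqslant n$. We put $\cP_0(\bm e)=\R$.
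\end{definition}

Summing over $\epsilon_n$ last in \eqref{eq:jump} gives the following rule.
\begin{itemize}
\item[(J)] Let $L'\supset L$ be the flat on which $U_{n-1}$ vanishes. The coefficient \eqref{eq:jump} is, up to sign, half the difference of the coefficients at $U_1\subset\dots\subset U_{n-1}$ of the jumps along $L'$ on the two sides of $L$.
\end{itemize}
By iterating (J), we see that the jumps of a spline with jump orders $\bm e$ lie in $\cP_U(\bm e)\otimes S(U^\perp)$. We also have
\begin{align}\label{eq:dP}
\partial\cP_U(\bm e)\subset\bigoplus_{U'\subset U,\ \dim U'=n-1}\cP_{U'}(\bm e)\otimes S(U\cap U'^\perp).
\end{align}

If all knots of a spline have a common point, their intersection is its \emph{axis}, and its jump along the axis is its \emph{principal jump}. The axis of a polynomial is $\R^d$. A family of such splines is \emph{closed under localization} if, near any point $\bm z$, each member $g$ is a linear combination of members whose knots are knots of $g$ through $\bm z$.

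\begin{lemma}[Removal of jumps]\label{lem:peel}
Let $\mathcal G$ be closed under localization. Suppose that every jump of a spline $f$, along any flat $L$, is a linear combination of principal jumps of members of $\mathcal G$ with axis $L$. Then $f\in\operatorname{span}\mathcal G$.
\end{lemma}

\begin{proof}
The members of $\mathcal G$ satisfy the hypothesis on $f$, by closure under localization. Let $n$ be the largest codimension in which $f$ has a nonzero jump. By (J), the jump along a flat of codimension $n$ is the same at all generic points. For each of the finitely many flats concerned, subtract a combination of members of $\mathcal G$ with that axis and that jump. The remainder satisfies the hypothesis and has no jumps in codimension $n$ or higher. After the step $n=0$, it is zero.
\end{proof}

\section{Localization with smooth activations}\label{sec:local}

\subsection{Localization to an orthant}

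For $\bm x\in\R^n$, let $m_1\leqslant m_2$ be the two smallest of the numbers $\abs{x_i}$, and put
\[
\mu(\bm x)=m_1m_2^r\quad(n\geqslant2),\qquad \mu(\bm x)=\abs{x_1}\quad(n=1).
\]
Let $O$ be the open positive orthant.

\begin{lemma}[A smooth gate]\label{lem:gate}
There is a ridge sum $\Gamma$ on $\R^n$ with $\Gamma\geqslant\mu$ on $O$ and $\Gamma\leqslant-\mu$ outside $O$.
\end{lemma}

\begin{proof}
For $n=1$, take $\Gamma=x_1$. Let $n\geqslant2$.

\emph{Step 1.} For a real trigonometric polynomial $\Theta$ with $\Theta(-\bm\theta)=(-1)^{j+1}\Theta(\bm\theta)$ and $\Theta(\bm\theta)=\mathcal O(\abs{\bm\theta}^{j+1})$, set
\[
I_j\Theta(\bm x)=\int_0^\infty\Theta(\xi\bm x)\,\xi^{-j-1}\,d\xi .
\]
Here $\Theta$ is a combination of functions $\cos(\bm\omega\cdot\bm\theta)$ if $j$ is odd, and of functions $\sin(\bm\omega\cdot\bm\theta)$ if $j$ is even. Subtract from each term its Taylor polynomial of degree $j-1$; these add up to zero. Each term then has a convergent integral, which by rescaling $\xi$ is a multiple of $\phi_j(\bm\omega\cdot\bm x)$. In particular, $I_k\Theta$ is a ridge sum.

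\emph{Step 2.} For $1\leqslant j\leqslant k$ and any number $n\geqslant1$ of variables, we find such a polynomial $\Theta_{n,j}$ with
\begin{align}\label{eq:theta}
\abs{\Theta_{n,j}(\bm\theta)}\leqslant C\min\{1,\abs{\theta_1},\dots,\abs{\theta_n}\}^{k+1},
\qquad I_j\Theta_{n,j}\geqslant m_1^j\ \text{ on }O .
\end{align}
Let $\psi_\infty$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $L>4$, put $\psi_L(t)=\psi_\infty(\operatorname{dist}(t,L\mathbb Z))$. For $4<L\leqslant\infty$, define
\[
\Psi_L(\bm\theta)=\prod_i\psi_L(\theta_i)\quad(j\text{ odd}),\qquad
\Psi_L(\bm\theta)=\sum_i\psi_L'(\theta_i)\prod_{i'\neq i}\psi_L(\theta_{i'})\quad(j\text{ even}).
\]
By homogeneity it suffices to consider $\bm x\in O$ with $m_1=1$. Monotonicity bounds $\Psi_\infty(\xi\bm x)$ from below by $\psi_\infty(\xi)^n$ or by $\psi_\infty'(\xi)\psi_\infty(\xi)^{n-1}$, respectively. Hence $I_j\Psi_\infty(\bm x)\geqslant c>0$, with $c$ independent of $\bm x$.

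The uniformly bounded functions $\Psi_L(\xi\bm x)$ and $\Psi_\infty(\xi\bm x)$ differ only if $\xi\geqslant1$ and some $\xi x_i$ is within distance $2$ of a positive multiple of $L$. For each $i$, the latter condition defines intervals of length $4/x_i$, each preceded by a gap of length at least $(L-4)/x_i$. The weight $\min\{1,\xi^{-j-1}\}$ is nonincreasing and has integral at most $2$, so its integral over these intervals is at most $8/(L-4)$. We can therefore fix a finite $L$ with $I_j\Psi_L(\bm x)\geqslant c/2$ for all such $\bm x$.

Write $\psi_L(t)=\sin^{2k}(\pi t/L)\,g(t)$ with $g$ smooth, even, and $L$-periodic. Replace $g$ by an even trigonometric polynomial within $\varepsilon$ of it in $C^1$. This turns $\Psi_L$ into a trigonometric polynomial of the required parity. Since $2k-1\geqslant k+1$, the change is at most $C\varepsilon\min\{1,\abs{\theta_1},\dots,\abs{\theta_n}\}^{k+1}$. For small $\varepsilon$, a multiple of the result satisfies \eqref{eq:theta}.

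\emph{Step 3.} Let $\bm x^i$ denote $\bm x$ without its $i$-th coordinate, and put
\[
u=I_k\Theta_{n,k},\qquad u_i=(I_r\Theta_{n-1,r})(\bm x^i),\qquad
v_i=I_k\bigl(\sin\theta_i\;\Theta_{n-1,r}(\bm\theta^i)\bigr).
\]
By Step~1, $u$ and the $v_i$ are ridge sums. Consider a point with, say, $\abs{x_1}=m_1$. From \eqref{eq:theta} and $\abs{\sin t-t}\leqslant2\abs t^{3/2}$, we obtain
\[
\abs u+\sum_{i\neq1}\abs{v_i}\leqslant Cm_1^k,\qquad \abs{u_1}\leqslant Cm_2^r,\qquad
\abs{v_1-x_1u_1}\leqslant Cm_1^{3/2}m_2^{k-3/2}.
\]
Distinguishing whether $m_1/m_2$ is small or not, we find a constant $M_1$ with
\[
\Bigl\lvert2\sum_iv_i-2x_1u_1\Bigr\rvert\leqslant\mu+M_1m_1^k .
\]
Set
\[
\Gamma=2\sum_iv_i+M_1u-M_2\sum_i\varrho_k(-x_i).
\]
On $O$ we have $x_1u_1\geqslant\mu$ and $u\geqslant m_1^k$, so $\Gamma\geqslant\mu$. If $x_1\leqslant0$ and the other coordinates are positive, then $x_1u_1\leqslant-\mu$, so $\Gamma\leqslant-\mu+(C'-M_2)m_1^k$. If $x_i\leqslant0$ for some $i\neq1$, then $\Gamma\leqslant(C'-M_2)m_2^k$. Here $C'$ does not depend on $M_2$, and $M_2=C'+1$ completes the proof.
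\end{proof}

\begin{lemma}[Localization of products]\label{lem:product}
Let $x_1,\dots,x_n$ be affine functions on $\R^d$, and let $h_1,\dots,h_k$ be ridge sums that are $\mathcal O(\mu(x_1,\dots,x_n))$ on bounded sets. Then $\sgn(x_1\cdots x_n)\,h_1\cdots h_k$ is a two-layer function. For $n=0$, this holds for arbitrary ridge sums.
\end{lemma}

\begin{proof}
On a given bounded set, choose $M$ with $\sum_i\abs{h_i}\leqslant M\mu$. For $I\subset\{1,\dots,k\}$, the ridge sum $M\Gamma(x_1,\dots,x_n)+\sum_{i\in I}h_i$ is nonnegative where all $x_j$ are positive, and nonpositive elsewhere. Polarization gives
\[
\sum_I(-1)^{k-\abs I}\varrho_k\Bigl(M\Gamma+\sum_{i\in I}h_i\Bigr)=k!\,\mathbf 1_O(x_1,\dots,x_n)\,h_1\cdots h_k .
\]
Apply this to $(\pm x_1,\dots,\pm x_n)$ and add with signs. For $n=0$, use polarization and $t^k=\varrho_k(t)+(-1)^k\varrho_k(-t)$.
\end{proof}

\subsection{Cancellation of auxiliary knots}

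A ridge function $\phi_k(a)$ can be made to vanish on $\{x=0\}$ by applying $\Delta_x$, but this creates the unwanted knot $\{a+x=0\}$. A higher power removes it again:
\[
\Delta_x\phi_{k+1}(a)-(a+x)\,\Delta_x\phi_k(a)=x\,\phi_k(a).
\]
The next lemma does this for many hyperplanes at once, with exponents that do not grow with their number. Its proof is a content argument of Dedekind--Mertens type; compare \cite{es}.

\begin{lemma}[Polynomial multiples of ridge functions]\label{lem:cancel}
Let $a,x_1,\dots,x_n$ be affine and $o_1,\dots,o_n\geqslant1$. Let $\mathcal J$ be the set of combinations, with polynomial coefficients, of the ridge sums
\begin{align}\label{eq:differences}
\Delta_{x_1}^{o_1}\cdots\Delta_{x_n}^{o_n}\phi_j(a'),\qquad j\geqslant k,\quad a'\text{ affine}.
\end{align}
Then $\phi_k(a)\prod_ix_i^{o_i}\in\mathcal J$. If $o_1=1$, then also $\Delta_{x_1}\phi_k(a)\prod_{i\geqslant2}x_i^{o_i+1}\in\mathcal J$. The identities expressing these facts depend only on $n$ and the $o_i$.
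\end{lemma}

\begin{proof}
Treat the $x_i$ as indeterminates, and let $R=\mathbb C[x_1,\dots,x_n,T_1^{\pm1},\dots,T_n^{\pm1}]$. Define a $\mathbb C[\bm x]$-linear map on $R$ by $\Lambda(T^{\bm c})=\phi_k(a+\bm c\cdot\bm x)$. Let $\mathfrak a$ be the ideal generated by the coefficients of the power series
\[
\kappa(s)=\prod_i(T_ie^{sx_i}-1)^{o_i}=\sum_{\bm c}\kappa_{\bm c}T^{\bm c}e^{s\,\bm c\cdot\bm x}\in R[[s]].
\]
It is spanned over $\mathbb C[\bm x]$ by the elements $T^{\bm c'}\sum_{\bm c}\kappa_{\bm c}(\bm c\cdot\bm x)^mT^{\bm c}$. Put $a'=a+\bm c'\cdot\bm x$, expand $(\bm c\cdot\bm x)^m=((a'+\bm c\cdot\bm x)-a')^m$, and use $t^j\phi_k(t)=\phi_{k+j}(t)$. This shows that $\Lambda$ maps such an element to
\[
\sum_{j=0}^m\binom mj(-a')^{m-j}\,\Delta_{x_1}^{o_1}\cdots\Delta_{x_n}^{o_n}\phi_{k+j}(a')\in\mathcal J .
\]
After taking real parts, it therefore suffices to prove that $\mathfrak a$ contains
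\begin{align}\label{eq:members}
\prod_ix_i^{o_i}\qquad\text{and, if }o_1=1,\qquad(T_1-1)\prod_{i\geqslant2}x_i^{o_i+1}.
\end{align}

Membership can be tested in the completion $\widehat R$ at each maximal ideal $\mathfrak m$. Let $I$ be the set of indices with $x_i\in\mathfrak m$ and $T_i-1\in\mathfrak m$, and put $u_i=\log T_i\in\widehat R$ for $i\in I$. For $i\in I$, the series $T_ie^{sx_i}-1$ is $u_i+sx_i$ times a unit. For $i\notin I$, it is nonzero modulo $\mathfrak m$. Thus
\[
\kappa(s)=w(s)g(s),\qquad w(s)=\prod_{i\in I}(u_i+sx_i)^{o_i},\qquad g\not\equiv0\pmod{\mathfrak m}.
\]
Over $A=\widehat R/\mathfrak a\widehat R$ we have $wg=0$. Each $(\mathfrak m^jA/\mathfrak m^{j+1}A)[[s]]$ is torsion-free over $\mathbb C[[s]]$, so by induction the coefficients of $w$ lie in $\mathfrak m^jA$ for all $j$. By Krull's intersection theorem, they vanish in $A$.

The leading coefficient of $w$ divides the first element in \eqref{eq:members}, and it divides the second if $1\notin I$. If $1\in I$ and $o_1=1$, write $w=(u_1+sx_1)(w_ms^m+w_{m-1}s^{m-1}+\cdots)$, where $w_m=\prod_{i\in I\setminus\{1\}}x_i^{o_i}$. In $A$ we have $x_1w_m=0$ and $u_1w_m=-x_1w_{m-1}$. With $X=\prod_{i\in I\setminus\{1\}}x_i$, the product $Xw_{m-1}$ is a multiple of $w_m$. Hence $u_1w_mX=0$ in $A$, and $u_1w_mX$ divides the second element.
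\end{proof}

\begin{definition}[Elementary splines]
An \emph{elementary spline} is a function of one of the forms
\begin{align}
&P\,E(y,a)\prod_{i=1}^m\phi_k(a_i)\prod_{j=1}^n\phi_{kr+1}(x_j),&&0\leqslant m\leqslant r-1,\label{eq:typeI}\\
&P\prod_{i=1}^m\phi_k(a_i)\prod_{j=1}^n\phi_{kr+1}(x_j),&&0\leqslant m\leqslant r,\label{eq:typeII}
\end{align}
where $P$ is a polynomial, $n\geqslant0$, and the affine functions listed have independent linear parts.
\end{definition}

Near a point where exactly one function $l$ among $y,a,a+y$ vanishes, $E(y,a)$ has the form $P_0+P_1\phi_k(l)$ with polynomials $P_0,P_1$. Hence the elementary splines are closed under localization.

\begin{corollary}[Representation of elementary splines]\label{cor:elementary}
Every elementary spline is a two-layer function. The widths and the highest power needed are bounded in terms of $d$, $r$, and its degree.
\end{corollary}

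\begin{proof}
With $X=x_1\cdots x_n$, the function \eqref{eq:typeI} equals
\[
\sgn(yX)\cdot\bigl(X^{r+1}\Delta_y\phi_k(a)\bigr)\cdot\prod_{i=1}^m\bigl(yX^r\phi_k(a_i)\bigr)\cdot(yX^r)^{r-m}\cdot P .
\]
Apart from the sign and $P$, there are $k$ factors, and at least one of them is $yX^r$. Expand the first $m+1$ factors by Lemma~\ref{lem:cancel}, applied to $(y,x_1,\dots,x_n)$ with orders $(1,r,\dots,r)$. In each resulting term, move $P$ and all polynomial coefficients into one factor $yX^r$.

Every factor is now either a polynomial multiple of $yX^r$ or a ridge sum \eqref{eq:differences}. Since $\phi_j$ has a locally bounded $k$-th derivative for $j\geqslant k$, on bounded sets every factor is $\mathcal O(\abs y)$, $\mathcal O(\abs y\abs{x_j}^r)$, and $\mathcal O(\abs{x_i}\abs{x_j}^r)$ for $i\neq j$. It is therefore $\mathcal O(\mu(y,x_1,\dots,x_n))$, and Lemma~\ref{lem:product} applies.

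The function \eqref{eq:typeII} equals $\sgn(X)\prod_i(X^r\phi_k(a_i))\cdot(X^r)^{k-m}\cdot PX$ and is treated in the same way. For given $d$ and $r$, only finitely many gates and identities are used, which gives the bounds.
\end{proof}

\section{Decomposition of supersmooth splines}\label{sec:decomp}

The principal jump of $E(y,a)$ is, up to sign,
\[
\widehat E(y,a)=y^r[y]\bigl((a+y)^k[a+y]-a^k[a]\bigr).
\]
We show that jumps of sufficiently high order are generated by $\widehat E$ and the elements $x^b[x]$. We write $M_w$ for the part of degree $w$ of a graded module $M$.

\subsection{Codimension two}

Let $Z_1(U)$ be the $S(U)$-module of finite sums $\sum_yJ_y[y]$ over the lines of $U$, with $J_y\in y^kS(U)$ and $\sum_yJ_y=0$.

\begin{lemma}[Cycles of degree $2r+1$]\label{lem:plane}
The space $Z_1(U)_{2r+1}$ is spanned by the elements $\partial\widehat E(y,a)$ with $y,a\in U$ independent.
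\end{lemma}

\begin{proof}
We first reduce to planes. Let $(\ell_y)$ be a linear functional on $\bigoplus_yy^kS(U)_r$ that annihilates $Z_1(U')_{2r+1}$ for every plane $U'\subset U$. On each plane it is induced by one functional on $S(U')_{2r+1}$. Thus $y\mapsto\ell_y(y^{2r+1})$ is a form of degree $2r+1$ on every plane, and hence on $U$. Write it as $\ell(y^{2r+1})$ with $\ell\in S(U)_{2r+1}^*$. Then $\ell_y(y^kt^r)=\ell(y^kt^r)$ for all $t\in U$, since $y$ and $t$ lie in a plane. So every $\ell_y$ is a restriction of $\ell$, and $(\ell_y)$ annihilates $Z_1(U)_{2r+1}$. Hence the cycles in planes span this space.

Now let $\dim U=2$. We claim that the kernel of the summation map $\bigoplus_yy^rS(U)_k\to S(U)_{2r+1}$ is spanned by the elements $y^ra^k([a]-[y])$. Let $(\ell_y)$ annihilate these elements. Then $\ell_y(y^ra^k)=\ell_a(y^ra^k)$ is a form of degree $k$ in $a$ and a form of degree $r$ in $y$. It therefore equals $\beta(y^{(r)},a^{(k)})$, where superscripts denote repeated arguments and $\beta$ is a multilinear form symmetric in its first $r$ and its last $k$ slots. Moreover,
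\[
\beta(y^{(r)},a^{(k)})=\ell_a(a^r\cdot y^ra)=\beta(a^{(r)},y^{(r)},a).
\]
Let $\beta'$ arise from $\beta$ by exchanging the first $r$ slots with the next $r$. The last identity says that $\beta$ is the average of $\beta'$ over $\mathfrak S_r\times\mathfrak S_k$. Averaging is an orthogonal projection and $\|\beta'\|=\|\beta\|$, so $\beta'=\beta$. The exchange and $\mathfrak S_r\times\mathfrak S_k$ generate $\mathfrak S_{2r+1}$, so $\beta$ is symmetric. All $\ell_y$ are then restrictions of one functional, which proves the claim.

Every $z\in Z_1(U)_{2r+1}$ can thus be written as $\partial\sum_{y,a}c_{ya}y^ra^k[y][a]$, with one representative $y$ of each line. The coefficient of $[y]$ in $z$ is divisible by $y^k$, so $y$ divides $\sum_ac_{ya}a^k$. For fixed $y$, rescale the forms $a$ so that $a=a_0+s_ay$. Then $\sum_ac_{ya}=0$, and $\sum_ac_{ya}y^ra^k[y][a]$ is a combination of the elements $\widehat E(s_ay,a_0)$ with $s_a\neq0$.
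\end{proof}

\subsection{Arbitrary codimension}

A \emph{model} is a chain complex $(C,\delta)$ of graded $S$-modules with a degree-preserving $S$-linear chain map $\pi:C\to(\cA\otimes S,\partial)$, together with subcomplexes $C(U)$ of graded $S(U)$-modules, increasing with $U$, such that
\[
C_0(U)=S(U),\qquad\pi|_{C_0}=\mathrm{id},\qquad
\pi C_j(U)\subset\bigoplus_{U'\subset U,\ \dim U'=j}\cA_{U'}\otimes S(U).
\]

\begin{lemma}[Lifting of jumps]\label{lem:lift}
Suppose that $H_{n-1}(C(U))$ vanishes in degrees at least $e_n$ whenever $1\leqslant n=\dim U\leqslant n_0$. Then there are degree-preserving linear maps $\lambda:\cP_U(\bm e)\to C_n(U)$, for $n=\dim U\leqslant n_0$, whose $S(U^\perp)$-linear extensions satisfy $\delta\lambda=\lambda\partial$ and $\pi\lambda=\mathrm{id}$.
\end{lemma}

\begin{proof}
Start with the identity for $U=0$, and use induction on $n$. Let $f$ run through a homogeneous basis of $\cP_U(\bm e)$. By \eqref{eq:dP}, $\lambda\partial f$ is defined and lies in $C_{n-1}(U)$. It has degree at least $e_n$, and $\delta\lambda\partial f=\lambda\partial^2f=0$. Choose $\lambda f\in C_n(U)$ of the same degree with $\delta\lambda f=\lambda\partial f$. Then $\pi\lambda f\in\cA_U\otimes S(U)$ and $\partial\pi\lambda f=\partial f$, so $\pi\lambda f=f$ by injectivity of $\partial$. The identities persist after multiplication by $S(U^\perp)$, because $U^\perp\subset U'^\perp$ for $U'\subset U$.
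\end{proof}

For a nonnegatively graded $S(U)$-module $M$, not necessarily finitely generated, write $\reg M\leqslant e$ if $\operatorname{Tor}_i(M,\R)_w=0$ whenever $w>e+i$. We use three standard consequences of this bound \cite{eisenbud}.
\begin{itemize}
\item[(R1)] $M_w=S(U)_{w-e}M_e$ for $w\geqslant e$.
\item[(R2)] If a graded submodule $M'$ agrees with $M$ in degrees at least $e$, then $\reg M'\leqslant e$.
\item[(R3)] If a free module generated in degrees at most $e$ maps onto $M$, the kernel has $\reg\leqslant e+1$.
\end{itemize}
The first is the case $i=0$. The others follow from the long exact sequence of Tor. For (R2), the Koszul complex shows that $\operatorname{Tor}_{i+1}(M/M',\R)_w=0$ for $w>e+i$.

\begin{lemma}[Generation of jumps]\label{lem:generate}
Let $e_1=k$, $e_2=2r+1$, and $e_j=e_{j-1}+1+b_j$ with $b_j\geqslant1$ for $j\geqslant3$. If $\dim U=n\geqslant2$, then $\cP_U(\bm e)$ is contained in the $S(U)$-span of the products
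\begin{align}\label{eq:products}
\widehat E(y,a)\prod_{j=3}^nx_j^{b_j}[x_j],\qquad y,a,x_3,\dots,x_n\text{ a basis of }U .
\end{align}
\end{lemma}

\begin{proof}
We construct a model in which each $C_j(U)$ is free over $S(U)$, with generators of degree $e_j$. Let $Z_j(U)$ and $B_j(U)$ be its cycles and boundaries. We arrange that, for all $U$ and $j\geqslant1$,
\begin{align}\label{eq:induction}
B_{j-1}(U)_w=Z_{j-1}(U)_w\quad(w\geqslant e_j),\qquad\reg Z_j(U)\leqslant e_j+1 .
\end{align}
By (R2) and (R3), the second statement follows from the first whenever $\reg Z_{j-1}(U)\leqslant e_j$. This holds for $Z_0(U)=S(U)$, and it holds inductively because $e_{j-1}+1\leqslant e_j$.

The module $C_1(U)$ has one generator for each line $\R y\subset U$, which $\delta$ maps to $y^k$ and $\pi$ maps to $y^k[y]$. Since $k$-th powers span $S(U)_k$, \eqref{eq:induction} holds for $j=1$. We identify $C_1(U)$ with its image under $\pi$.

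The module $C_2(U)$ has one generator for each independent pair $y,a\in U$, which $\delta$ maps to $\partial\widehat E(y,a)$ and $\pi$ maps to $\widehat E(y,a)$. Lemma~\ref{lem:plane} and (R1) give \eqref{eq:induction} for $j=2$.

For $j\geqslant3$, choose a basis of $Z_{j-1}(U')_{e_j}$ for every subspace $U'$. Let $C_j(U)$ have one generator $g$, with $\delta g=z$, for each $U'\subset U$ and each element $z$ of that basis. Then \eqref{eq:induction} follows from (R1). Moreover, by (R1) and because $b_j$-th powers span $S(U')_{b_j}$, we can write
\[
z=\sum_xx^{b_j}z_x,\qquad0\neq x\in U',\quad z_x\in Z_{j-1}(U')_{e_{j-1}+1}.
\]
Define $\pi g=\sum_xx^{b_j}[x]\,\pi z_x$. Since $\partial\pi z_x=0$, we get $\partial\pi g=\pi z$.

By induction, $\pi C_n(U)$ lies in the span of the products \eqref{eq:products}, as products of dependent forms vanish. Lemma~\ref{lem:lift} completes the proof.
\end{proof}

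\subsection{\texorpdfstring{$C^1$}{C1} splines in codimension three}

Let $r=1$ and $\phi=\phi_2$. Elementary splines of the form \eqref{eq:typeI} with an axis of codimension three have degree at least seven, whereas the \v Zen\'i\v sek element only guarantees jumps of order five. We close this gap with the functions
\[
G_j(x,y,a)=\abs x\abs y\,\Delta_x\Delta_y\phi_j(a)\quad(j=2,3),\qquad
N(l,a,b)=\sgn(l)\,\Delta_l\phi(a)\,\Delta_l\phi_3(b),
\]
whose arguments have independent linear parts. By Lemma~\ref{lem:product}, $N$ and all polynomial multiples of $G_j$ are two-layer functions. We shall use the identities
\begin{align}
\Delta_l\phi_3(b)&=b\,\Delta_l\phi(b)+l\,\phi(b+l),\label{eq:phi3}\\
\sgn(l)\,\Delta_l\phi(a)&=\abs l\abs a+\abs l\abs{a+l}-\abs a\abs{a+l}+a(a+l).\label{eq:abs}
\end{align}
The second is checked on each sign region. By \eqref{eq:phi3}, near a point off their axes, $G_j$ and $N$ are combinations of functions $1$, $\phi(\cdot)$, $\phi(\cdot)\phi(\cdot)$, and $E(\cdot,\cdot)$ with polynomial coefficients. In particular, their jumps in codimensions one and two have orders $2$ and $3$.

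\begin{lemma}[Jumps of order five]\label{lem:five}
Let $r=1$ and $\dim U=3$. Every element of $\cP_U(2,3,5)$ is a linear combination of principal jumps of functions $N$, $PG_2$, and $PG_3$, with arguments in $U$ and $P\in S(U)$.
\end{lemma}

\begin{proof}
In this proof we identify a function with its jump along the flat where $U$ vanishes. We write $\equiv$ for congruence modulo the $S(U)$-span of the $G_j$. For a basis $l,m,a$ of $U$, put
\[
D(l,m,a)=\abs l\bigl(E(m+l,a)-E(m,a)\bigr),\qquad c(l,m,a)=\phi(l)E(m,a).
\]
By the definition of $G_2$,
\begin{align}\label{eq:shift}
\abs l\,E(m,a+sl)\equiv\abs l\,E(m,a)\qquad(s\in\R).
\end{align}

\emph{Step 1: reduction to degree four.}
Let $f\in\cP_U(2,3,5)$ be homogeneous. In the model of Lemma~\ref{lem:generate}, we have $\lambda\partial f\in Z_2(U)$ and $\reg Z_2(U)\leqslant4$. Hence $\lambda\partial f=\sum_iP_iz_i$, with $z_i\in Z_2(U)_4$ and $P_i$ homogeneous of positive degree. Fix $0\neq x\in U$ and put $f_i=[x]\,\pi z_i$. Then $\partial f_i=\pi z_i$, so $f_i\in\cP_U(2,3,4)_4$ and $f=\sum_iP_if_i$.

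\emph{Step 2: every $g\in\cP_U(2,3,4)_4$ is congruent to a combination of functions $D$.}
The Koszul complexes over $S(U')$ on all nonzero forms $x\in U'$ form a model, in which $\pi$ maps the generator belonging to $x$ to $x[x]$. Their $j$-th homology is concentrated in degree $j$. A directional derivative $\nabla_{\bm v}g$, taken coefficientwise, lies in $\cP_U(1,2,3)_3$. By Lemma~\ref{lem:lift}, it is a combination of products $(x_1)_+(x_2)_+(x_3)_+$. Choose such expansions for a basis of directions, and then choose $\bm v$ so that none of the forms that occur vanishes on $\bm v$. We may normalize them by $x_i(\bm v)=1$.

Put $Q_n(x_1,\dots,x_n)=\int_0^\infty\prod_i(x_i-t)_+\,dt$. Then $\nabla_{\bm v}Q_3=(x_1)_+(x_2)_+(x_3)_+$. Subtracting a combination of functions $Q_3$ from $g$, we obtain $g'$ with $\nabla_{\bm v}g'=0$. The coefficient of $g'$ at a flag beginning with $\R y$ is divisible by $y$, so it vanishes unless $y$ lies in the plane $U_0=\{y\in U:y(\bm v)=0\}$. By \eqref{eq:flags}, the coefficients of $g'$ sum to zero over all flags with a given plane, and also over all flags with a given line. The first relation shows that only flags with plane $U_0$ occur, and the second then gives $g'=0$.

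Euler's identity for the quartic $Q_3$ reads
\[
4Q_3=\sum_{\rm cyclic}(x_3)_+\bigl(Q_2(x_1,x_2)-Q_2(x_1-x_3,x_2-x_3)\bigr).
\]
The function $Q_2$ is a homogeneous $C^1$ cubic spline in two variables. By Lemma~\ref{lem:plane}, its principal jump is that of a combination of functions $E$. Hence $g$ is a combination of terms $\abs l\bigl(E(m+sl,a+s'l)-E(m,a)\bigr)$. By \eqref{eq:shift}, such a term is congruent to zero if $s=0$, and to a multiple of $D(sl,m,a)$ otherwise.

It remains to treat $PD$ with $P$ homogeneous of positive degree. Fix the lattice generated by the arguments of $D$. From now on, all triples of arguments are bases of this lattice.

\emph{Step 3: symmetries.}
We have $E(y,a)=E(y,-a-y)$. If $m_1+m_2+m_3=0$, then $\sum_{i<j}\sgn(m_im_j)=-1$ almost everywhere, which gives
\[
E(m_1,m_2)+E(m_2,m_3)+E(m_3,m_1)=-m_1m_2m_3 .
\]
Subtract this identity for $(m,a,-m-a)$ from the one for $(m+l,a-l,-m-a)$, and multiply by $\abs l$. By \eqref{eq:shift}, the result is $D(l,m,a)\equiv D(l,a-l,-m-a)$. Also by \eqref{eq:shift}, the class of $D(l,m,a)$ does not change when $a$ is replaced by $a+l$ or by $-m-a$. Therefore
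\begin{align}\label{eq:Dsym}
D(l,m,a)\equiv D(l,a,m)\equiv D(l,-m-a,m)\equiv D(l,m+l,a).
\end{align}
Next, $c(x,y,a+x)\equiv c(x,y,a)$ by \eqref{eq:shift}. Multiplying
\[
\Delta_x\Delta_y\phi_3(a)-(a+x)\Delta_x\Delta_y\phi(a)=x\,\Delta_y\phi(a)+y\,\Delta_x\phi(a+y)
\]
by $\abs x\abs y$ then gives $c(x,y,a)\equiv-c(y,x,a)$. So the class of $c(x,y,a)$ is unchanged when $a$ is replaced by $a+x$, $a+y$, or $-a-y$. It therefore does not depend on $a$, and we denote it by $c(x,y)$. It is antisymmetric and odd in each argument.

The class of $lD(l,m,a)$ is $\gamma(l,m)=c(l,m+l)-c(l,m)$. By \eqref{eq:Dsym}, $\gamma(l,m)=\gamma(l,a)$ for every basis $l,m,a$. By the Euclidean algorithm, $\gamma(l,m)=\gamma(l)$ is independent of $m$. We have $\gamma(-l)=\gamma(-l,m+l)=\gamma(l)$. If $l+m+n=0$, then $\gamma(l)=c(n,l)-c(l,m)$, and cyclic summation gives $\gamma(l+m)=-\gamma(l)-\gamma(m)$. Hence $\gamma(l+m+a)=\gamma(l)+\gamma(m)-\gamma(a)$. The left side is symmetric, so $\gamma$ takes a single value on each basis. Then $\gamma(l)=\gamma(l+m)=-2\gamma(l)$, and $\gamma=0$. We have proved
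\begin{align}\label{eq:lD}
lD(l,m,a)\equiv0,\qquad c(x,y+x)=c(x+y,y)=c(x,y).
\end{align}
Finally, $mE(m,a)=\phi(m)\Delta_m\phi(a)$ gives
\[
mD(l,m,a)=\bigl(\phi(a+m+l)-\phi(a)\bigr)E(l,m)+\phi(m)E(l,a+m)-\phi(l)E(m+l,a),
\]
and hence
\begin{align}\label{eq:mD}
mD(l,m,a)\equiv c(a+m,l)-c(a,l)+2c(m,l).
\end{align}

\emph{Step 4: conclusion.}
Let $F=\sgn(l)\Delta_l\phi(a)\Delta_l\phi(b)$ and $a'=a+l$. Insert \eqref{eq:abs}, and use $\Delta_l=\Delta_{a'}+\Delta_{-a}+\Delta_{a'}\Delta_{-a}$ in the term containing $\abs a\abs{a'}$. With \eqref{eq:Dsym}, this yields
\[
F\equiv\abs a\bigl(E(l,b)-E(a',b)\bigr)+\abs{a'}\bigl(E(l,b)-E(-a,b)\bigr)\equiv D(a',l,b)-D(a,l,b).
\]
Also $lF=\Delta_l\phi(a)\,E(l,b)\equiv c(a+l,l)-c(a,l)=0$. By \eqref{eq:lD},
\[
l^2D(a,l,b)=(a'-a)\,lD(a,l,b)\equiv l\,a'D(a',l,b)-l\,aD(a,l,b)\equiv0 .
\]
By \eqref{eq:Dsym} and \eqref{eq:lD}, the class of $D(l,m,a)$ is thus annihilated by $l$, $m^2$, $a^2$, and $(m+a)^2$. So $PD\equiv0$ if $\deg P\geqslant2$.

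If $\deg P=1$, then $PD$ is congruent to a combination of classes $c$, by \eqref{eq:Dsym}--\eqref{eq:mD}. These relations also give $(b-l)D(a,l,b)\equiv3c(b,a)-3c(l,a)$, and so $bF\equiv(b-l)F\equiv3c(b,a+l)-3c(b,a)$. By \eqref{eq:phi3},
\[
N(l,a,b)=bF+c(b+l,l,a)\equiv3c(b,a+l)-3c(b,a)+c(b,l).
\]
Hence $N(l,a,b)-N(a,l,b)\equiv4c(b,l)-4c(b,a)$. Adding the same relation with $-a$ in place of $a$ expresses $8c(b,l)$ through four functions $N$.
\end{proof}

\section{Pointwise realization of smooth finite element functions}\label{sec:real}

\subsection{Polyhedral splines}

Define $\bm e^*$ by $e_1^*=r+1$, $e_2^*=2r+1$, and, for $j\geqslant3$,
\begin{align}\label{eq:estar}
e_j^*-e_{j-1}^*=\begin{cases}r+2,&j\leqslant r+1,\\ r(r+1)+2,&j\geqslant r+2.\end{cases}
\end{align}
For $r=1$ we also use $\bm e^\flat=(2,3,5,9,12,15,\dots)$, where $e_j^\flat=3j-3$ for $j\geqslant4$. Splines with these jump orders are identified with their continuous representatives.

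\begin{theorem}[Spline representation]\label{thm:spline}
There is $q=q(d,p,r)$ with the following property. Let $f$ be a spline on $\R^d$ of degree at most $p$ with at most $H$ knots, and let $Y\subset\R^d$ be bounded.
\begin{enumerate}
\item If $f$ has jump orders $\bm e^*$, then it agrees on $Y$ with a network in $\MLP(\varrho_*,\varrho_k)$.
\item The same holds if $r=1$, $d=3$, and $f$ has jump orders $\bm e^\flat$.
\item If $r=1$, $d\geqslant4$, and $f$ has jump orders $\bm e^\flat$, then it agrees on $Y$ with a network in $\MLP(\varrho_*,\varrho_2,\varrho_{d+1})$, and with a network in $\MLP(\varrho_1+\varrho_*,\varrho_{d+1})$.
\end{enumerate}
In all cases the widths are bounded in terms of $d$, $p$, $r$, and $H$.
\end{theorem}

\begin{proof}
(1) The sequence $\bm e^*$ corresponds in Lemma~\ref{lem:generate} to $b_j=k$ for the $r-1$ indices $3\leqslant j\leqslant r+1$, and to $b_j=kr+1$ afterwards. Polynomial multiples of the products \eqref{eq:products} are then principal jumps of splines \eqref{eq:typeI}. Jumps in codimensions zero and one are principal jumps of splines \eqref{eq:typeII}. By Lemma~\ref{lem:peel}, $f$ is a sum of elementary splines. No step raises the degree, so they have degree at most $p$. Apply Corollary~\ref{cor:elementary}. Both sides are continuous, so the equality holds at every point of $Y$.

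(2) By Lemma~\ref{lem:five}, subtracting two-layer functions $N$ and $PG_j$ removes all jumps at points. The remainder has orders $2$ and $3$ in codimensions one and two, so (1) applies.

(3) Repeat the construction of Lemma~\ref{lem:generate} with all $b_j=2$, that is, for the sequence $(2,3,6,9,12,\dots)$, with one addition at level three. For each $U'$ of dimension three and each $z$ in a basis of $Z_2(U')_5$, add a generator $g$ with $\delta g=z$ and $\pi g=[x]\,\pi z$, where $0\neq x\in U'$. Statement \eqref{eq:induction} remains valid, since (R3) allows generators of lower degree. Now $H_2(C(U'))$ also vanishes in degree five, so Lemma~\ref{lem:lift} applies with $\bm e^\flat$.

Each new element $\pi g$ lies in $\cP_{U'}(2,3,5)$ and is described by Lemma~\ref{lem:five}. Hence all jumps of $f$ are combinations of principal jumps of functions
\begin{align}\label{eq:exceptional}
P\,h\prod_j\phi_2(x_j),\qquad h\in\{1,E,G_2,G_3,N\},
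\end{align}
whose arguments have independent linear parts. This family is closed under localization, so $f$ lies in its span.

Each function \eqref{eq:exceptional} is a product of at most $d+1$ two-layer functions, and a third hidden layer with activation $\varrho_{d+1}$ forms the product by polarization. By \eqref{eq:abs}, it is also a sum of products of at most $d+1$ factors, each a ridge sum or the absolute value of an affine function. This gives the second architecture.

It remains to bound the number of summands in these decompositions. For fixed $d,p,r,H$, the hypothesis on $f$ is a first-order statement about the coefficients of its knots and polynomial pieces. So is the statement that $f$ is a sum of at most $M$ functions of the listed forms and of degree at most $p$. If no $M$ worked for all $f$, an ultraproduct of counterexamples would be a spline over a real closed field that satisfies the hypothesis and has no finite decomposition. But Sections~\ref{sec:jumps} and~\ref{sec:decomp} use only linear algebra, signs, and formal derivatives and integrals of piecewise polynomials. They are therefore valid over every real closed field, a contradiction.
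\end{proof}

\subsection{Finite elements and sparse storage}

\begin{theorem}[Smooth finite element representation]\label{thm:FE}
Let $\bm r$ and $p$ satisfy \eqref{eq:HLW} with $r\geqslant1$. There is $q=q(d,p)$ such that the following holds for every conforming simplicial mesh $\cT$.
\begin{enumerate}
\item If $r\geqslant2$, or $d\leqslant3$, or $r_3\geqslant6$, then every function in $\cV_p^{\bm r}(\cT)$ agrees pointwise on $\overline\Omega$ with a network in
\[
\MLP(\varrho_{r+1}+\dots+\varrho_q,\ \varrho_{r+1}).
\]
\item In the remaining case, where $r=1$, $d\geqslant4$, and $r_3\in\{4,5\}$, the same holds for each of the classes $\MLP(\varrho_2+\dots+\varrho_q,\varrho_2,\varrho_{d+1})$ and $\MLP(\varrho_1+\dots+\varrho_q,\varrho_{d+1})$.
\end{enumerate}
The hidden parameters depend only on the space, and the output weights are linear in the degrees of freedom. The widths and the number of nonzero parameters are
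\[
\lesssim_{d,p,\nu}\ \dim\cV_p^{\bm r}(\cT)\leqslant\binom{d+p}{d}N_\cT .
\]
\end{theorem}

\begin{proof}
Let $v$ be a basis function attached to a face $\sigma$. By Lemma~\ref{lem:star}, we can add a number of simplices bounded in terms of $d$ and $\nu$ so that the mesh stays conforming and the elements containing $\sigma$ surround it. The basis function of the enlarged mesh for the same degree of freedom extends $v$. It vanishes to the prescribed order on every face that does not contain $\sigma$, and hence on the boundary of the star of $\sigma$. Extend it by zero to a spline $f$ on $\R^d$. Its knots are the facet hyperplanes of the star, whose number is bounded in terms of $d$ and $\nu$.

Consider a generic point of a flat $L$ of codimension $j$. The jump there is zero unless the point lies in the relative interior of a face of the star with affine hull $L$. In that case all polynomials $f_{\bm\epsilon}$ in \eqref{eq:jump} agree to order $r_j+1$ on $L$. Thus $f$ has jump orders $(r_1+1,\dots,r_d+1)$.

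These orders are at least $e_j^*$ for $j\leqslant2$. For $j\geqslant3$ we have $r_j-r_{j-1}\geqslant r_{j-1}\geqslant2^{j-2}r$. If $r\geqslant2$, then $2r\geqslant r+2$ and $2^rr\geqslant r(r+1)+2$, so \eqref{eq:estar} gives $r_j+1\geqslant e_j^*$ for all $j$. If $r=1$, then $\bm e^*=(2,3,7,11,\dots)$, and the same conclusion holds when $d\leqslant2$ or $r_3\geqslant6$. For $r=1$ we always have $r_j+1\geqslant2^{j-1}+1\geqslant e_j^\flat$.

Theorem~\ref{thm:spline}, with $Y=\overline\Omega$, now represents each basis function by a network of the stated type, with widths bounded in terms of $d$, $p$, and $\nu$. Place these networks in parallel, so that the matrices between hidden layers are block diagonal. To represent a given finite element function, multiply the output weights of each block by the corresponding degree of freedom.
\end{proof}

Vector- and tensor-valued functions with components in $\cV_p^{\bm r}(\cT)$ share the same hidden layers. Since the representation is exact, every error estimate for these spaces in a Sobolev norm of order at most $r+1$ is also an estimate for the network class.

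\begin{remark}[Optimality of the depth]
Let $d\geqslant2$, and let $v\neq0$ be a finite element function with compact support in $\Omega$. Some hyperplane carries a nonzero jump of $v$ on one open piece and no jump on another. A network with one hidden layer and piecewise polynomial activations has the same jump at all generic points of a hyperplane, so it cannot represent $v$. This is the argument of \cite{hjx}, applied to jumps of higher order.
\end{remark}

\begin{remark}[Necessity of supersmoothness]
Global $C^r$ regularity alone is not enough at any depth. By induction over the layers, a network with piecewise polynomial $C^r$ activations has at each point $\bm z$ an expansion
\[
P(\bm x)+\sum_ic_i\,\phi_k\bigl(l_i(\bm x-\bm z)\bigr)+\mathcal O(\abs{\bm x-\bm z}^{k+1}),
\]
with $P$ a polynomial and the $l_i$ linear. If the network is a spline, its jumps in codimension two therefore vanish to order $k+1$. For $r=1$ this is the order $e_2^*=3$ assumed above. It excludes, for example, all nonzero compactly supported $C^1$ quadratic splines in the plane.
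\end{remark}

\section{Conclusion}\label{sec:conclusion}

The additional smoothness that $C^r$ finite elements have on low-dimensional faces can take the place of the step activation in a two-hidden-layer representation. The resulting networks are conforming for all values of their parameters, have optimal depth, and need storage proportional to the number of degrees of freedom on shape-regular meshes.

Two questions remain. The first is whether $C^1$ activations and two hidden layers suffice in the exceptional case of Theorem~\ref{thm:FE}. The difficulty already appears for polynomial multiples of $N$, which Lemma~\ref{lem:product} does not provide. The second is quantitative: our proof gives no useful bound for the power $q$, for the constant in the storage estimate, or for the size of the weights.

\appendix
\section{Completion of a star}\label{app:star}

The following statement is a local version, with a size bound, of Bing's extension theorem for geometric complexes \cite[Section~I.2]{bing}. The simplices containing a face $\sigma$ project along $\sigma$ to a simplicial fan, which we call the fan of $\sigma$.

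\begin{lemma}[Completion of a star]\label{lem:star}
Let $\sigma$ be a face of $\cT$. One can add $d$-simplices containing $\sigma$, in number bounded in terms of $d$ and $\nu$, so that the mesh remains conforming and the fan of $\sigma$ becomes complete.
\end{lemma}

\begin{proof}
A subfan is \emph{full} if it contains every cone all of whose rays belong to it. Suppose first that the fan of $\sigma$ is a full subfan of a complete simplicial fan. Represent each new ray by a point close to the barycenter $\bm b$ of $\sigma$, and join $\sigma$ with the vertices representing each cone. These simplices meet one another in common faces, as the projection shows.

By fullness, the old vertices of a new simplex span an old face $\sigma'\supset\sigma$. Let $\tau$ be an old simplex not containing $\sigma$. There is an affine function that is nonnegative on $\sigma'$, nonpositive on $\tau$, and zero on each of them exactly in $\sigma'\cap\tau$. It is positive at $\bm b$, and hence at the new vertices if these are close enough. So the new simplex meets $\tau$ in $\sigma'\cap\tau$. The same argument applies to a ray of a simplicial fan in place of $\sigma$.

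It remains to show that a simplicial fan $\Sigma$ in $\R^s$ is a full subfan of a complete simplicial fan whose size is bounded in terms of $s$ and the size of $\Sigma$. We use induction on $s$, the case $s=0$ being trivial. Treating the rays of $\Sigma$ in turn by the induction hypothesis and the argument above, we obtain a fan $\Sigma_1\supset\Sigma$ in which each of these rays is surrounded. Let $\Sigma_2$ consist of the cones of $\Sigma_1$ having no ray of $\Sigma$. The boundary of the support of $\Sigma_1$ is covered by $\Sigma_2$.

Cut $\R^s$ by the coordinate hyperplanes and by hyperplanes defining the cones of $\Sigma_1$, and subdivide barycentrically to get a complete simplicial fan $\Sigma_3$. Keep the cones of $\Sigma_3$ lying in the closure of the complement of the support of $\Sigma_1$. Write each cone of $\Sigma_1$ as $\alpha+\beta$, with $\alpha$ spanned by rays of $\Sigma$ and $\beta\in\Sigma_2$, and replace it by the cones $\alpha+\beta'$ with $\beta'\in\Sigma_3$ and $\beta'\subset\beta$. Together these cones form a complete simplicial fan containing $\Sigma$. Stellar subdivision of all cones not in $\Sigma$, in order of decreasing dimension, makes $\Sigma$ full. The number of cones after each step is bounded in terms of $s$ and the number before it.
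\end{proof}

\begin{thebibliography}{99}
\bibitem{ass} P. Alfeld, L. L. Schumaker, and M. Sirvent. On dimension and existence of local bases for multivariate spline spaces. \emph{J. Approx. Theory} 70 (1992).
\bibitem{argyris} J. H. Argyris, I. Fried, and D. W. Scharpf. The TUBA family of plate elements for the matrix displacement method. \emph{Aeronaut. J.} 72 (1968).
\bibitem{arora} R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR}, 2018.
\bibitem{bing} R. H. Bing. \emph{The Geometric Topology of 3-Manifolds}. American Mathematical Society, 1983.
\bibitem{bz} J. H. Bramble and M. Zl\'amal. Triangular elements in the finite element method. \emph{Math. Comp.} 24 (1970).
\bibitem{brunck} F. Brunck, C. Hertrich, K. Rue\ss, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587.
\bibitem{eisenbud} D. Eisenbud. \emph{The Geometry of Syzygies}. Springer, 2005.
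\bibitem{es} N. Epstein and J. Shapiro. A Dedekind--Mertens theorem for power series rings. \emph{Proc. Amer. Math. Soc.} 144 (2016).
\bibitem{hlxz} J. He, L. Li, J. Xu, and C. Zheng. ReLU deep neural networks and linear finite elements. \emph{J. Comput. Math.} 38 (2020).
\bibitem{hexu} J. He and J. Xu. Deep neural networks and finite elements of any order on arbitrary dimensions. arXiv:2312.14276.
\bibitem{hjx} J. Hu, P. Jin, and S. Xu. Exact representation of piecewise polynomial finite element functions by two-hidden-layer multilayer perceptrons. arXiv:2609.39856.
\bibitem{hlw} J. Hu, T. Lin, and Q. Wu. A construction of $C^r$ conforming finite element spaces in any dimension. \emph{Found. Comput. Math.} 24 (2024); arXiv:2103.14924.
\bibitem{huxu} J. Hu and S. Xu. Exact neural representation of piecewise polynomials: optimal depth and function spaces. arXiv:2612.12557.
\bibitem{longo} M. Longo, J. A. A. Opschoor, N. Disch, C. Schwab, and J. Zech. De Rham compatible deep neural network FEM. \emph{Neural Networks} 165 (2023).
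\bibitem{os} J. A. A. Opschoor and C. Schwab. Exponential expressivity of ReLU$^k$ neural networks on Gevrey classes with point singularities. arXiv:2403.02035.
\bibitem{ot} P. Orlik and H. Terao. \emph{Arrangements of Hyperplanes}. Springer, 1992.
\bibitem{vg} A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. \emph{Funct. Anal. Appl.} 21 (1987).
\bibitem{xu} J. Xu. Finite neuron method and convergence analysis. \emph{Commun. Comput. Phys.} 28 (2020).
\bibitem{zenisek} A. \v Zen\'i\v sek. Polynomial approximation on tetrahedrons in the finite element method. \emph{J. Approx. Theory} 7 (1973).
\bibitem{zimmermann} J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795.
\end{thebibliography}

\end{document}
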